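# Self-Scaling Variable Metric Algorithms for Barrier Problems

Claude

*Autonomous unpublished manuscript*

## Scale Factors and Gradient Complexity for Arbitrary Self-Concordant Barriers

A rule is given for choosing the scale factors in the Oren–Luenberger family of variable metric updates when the objective is nonquadratic and changes during the computation. The rule controls the distance, in the current metric, to all present and future minimizers. Together with an auxiliary rank-one step, it lets a single matrix follow a slowly changing sequence of self-concordant functions of $n$ variables. After an initial cost, this takes $O(n)$ gradient evaluations per function on average.

As a consequence, a linear function can be minimized over a bounded convex set with $O((n+\sqrt{n\nu})L)$ iterations and evaluations, at $O(n^2)$ real operations per iteration. The data are the gradient of any $\nu$-self-concordant barrier, a feasibility test, an interior point and an enclosing radius. The factor $L$ is logarithmic in $n$, $\nu$, the accuracy and the ratio of the outer to the inner radius. For $300\le\nu=O(n)$ and high accuracy, no deterministic method can reduce the number of evaluations by more than a factor $O(\ln n)$.

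## 1. Introduction

Variable metric algorithms minimize a function of $n$ variables by steps

$$x_{i+1}=x_i-\alpha_iD_ig_i,$$

where $g_i$ is the gradient at $x_i$. The positive definite matrix $D_i$ is revised, in $O(n^2)$ operations, from $p_i=x_{i+1}-x_i$ and $q_i=g_{i+1}-g_i$. Oren and Luenberger [15] studied the following part of Huang's family [6]:

$$D_{i+1}=\gamma_i\Big(D_i-\frac{D_iq_iq_i'D_i}{q_i'D_iq_i}+\theta_iv_iv_i'\Big)+\frac{p_ip_i'}{p_i'q_i},\qquad v_i=(q_i'D_iq_i)^{1/2}\Big(\frac{p_i}{p_i'q_i}-\frac{D_iq_i}{q_i'D_iq_i}\Big).\tag{1}$$

The choice $\gamma_i=\theta_i=1$ is the BFGS formula. For a quadratic with Hessian $H$, they found parameters that keep the condition number of $H^{1/2}D_iH^{1/2}$ from increasing. They also observed, on a quartic example, that no single scale suits both remote points and points near the solution. Their theorems do not say how to rescale when the Hessian changes, or what rescaling can then achieve.

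Shanno and Phua [18] recommended scaling only at the first iteration. Nocedal and Yuan [14] proved that a self-scaling BFGS method converges on convex functions, but found that its steps can remain badly scaled. Explicit global bounds for unscaled BFGS are known under strong convexity and Lipschitz conditions [8], [17], and under a strengthened form of self-concordance [9]. Self-concordant functions with bounded Hessian are treated in [4].

The scaling question is particularly acute in barrier methods [3], where the Hessian is unbounded and the objective itself keeps changing. Given a self-concordant barrier with parameter $\nu$, Newton's method needs $O(\sqrt\nu)$ steps per digit of accuracy [13]. Each step requires a Hessian and a linear solve. Gondzio and Sobral [5] replace some of these steps by quasi-Newton steps.

The closest earlier result is due to Vladu [21], who builds on the adaptive preconditioner of Dunagan and Harvey [1]. His method uses gradients only. Up to logarithmic factors, it takes $\sqrt{n\nu}\ln(1/\varepsilon)$ iterations of cost $O(n^2)$. It has two restrictions:

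1. The barrier must be *strongly* self-concordant, in the sense that relative changes of its Hessian are bounded in the Frobenius norm. The usual barrier for semidefinite programming does not have this property. A general barrier acquires it on multiplication by $n$, but the count then rises to $n\sqrt\nu\ln(1/\varepsilon)$.
2. The problem is assumed to be well conditioned.

This paper shows that suitable scale factors in (1), together with a rank-one step, give

$$O\Big((n+\sqrt{n\nu})\ln\frac{2n\nu R}{r\varepsilon}\Big)$$

evaluations for every self-concordant barrier of a bounded set (Theorem 2). Here $r$ and $R$ are inner and outer radii about the starting point. No further assumption is made on the Hessians, and the matrix is never restarted. The rank-one step can be omitted at the price of a factor $O(\ln 2n)$.

Two further results accompany this one. Theorem 3 minimizes a single self-concordant function, given bounds on the initial gap and on the distance to the solution. Its count grows only as the square root of that gap. Theorem 4 shows that the term $n\ln(1/\varepsilon)$ above is necessary for deterministic methods at high accuracy, up to a factor $O(\ln n)$, even for constant $\nu$.

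Cutting plane methods provide another comparison. They use $O(n)$ calls to a separation oracle per digit, which is fewer than our count when $\nu\gg n$. Vaidya's deterministic method [20] inverts a matrix at every call. The methods of [10] and [7] reduce the work per call to about $n^2$ by randomized data structures, and [7] also uses fast matrix multiplication. For $\nu=O(n)$, the present algorithm reaches the same order of work deterministically, using matrix–vector products and updates of rank at most two.

Several ingredients are borrowed. The determinant argument for BFGS is Powell's [16]. Comparing a determinant with a containing ellipsoid is the principle of the ellipsoid method [11], [19]. The alternative that each iteration improves either the point or the matrix appears in [1] and [21]. The step specific to this paper is a bound on the distance to *future* minimizers, which takes the place of any estimate of how the Hessian changes along the path.

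## 2. Self-Concordant Functions and the Line Search

Let $Q\subset\mathbb R^n$ be open and convex, and let $|\cdot|$ be the Euclidean norm. Consider a $C^3$ function $f$ on $Q$ with positive definite Hessian $H(x)$, and put $\|v\|_x=(v'H(x)v)^{1/2}$. We call $f$ *self-concordant* if it tends to infinity at the boundary of $Q$ and

$$|\nabla^3f(x)[v,v,v]|\le2\|v\|_x^3 .$$

This class is closed under multiplication by constants $\ge1$ and under addition of linear or convex quadratic functions.

We use the following facts [12, §4.1]. For $x,y\in Q$ and $s=\|y-x\|_x$,

$$f(y)\ge f(x)+\nabla f(x)'(y-x)+s-\ln(1+s),\tag{2}$$

$$(\nabla f(y)-\nabla f(x))'(y-x)\ge s^2/(1+s),\tag{3}$$

$$|\nabla^3f(x)[v,v,w]|\le2\|v\|_x^2\|w\|_x.\tag{4}$$

Moreover, every $y\in\mathbb R^n$ with $s<1$ belongs to $Q$ and satisfies

$$(\nabla f(y)-\nabla f(x))'(y-x)\le s^2/(1-s).\tag{5}$$

An *evaluation* at $x\in\mathbb R^n$ either returns $\nabla f(x)$ or reports that $x\notin Q$. Operations are counted in exact real arithmetic, with square roots and exponentials at unit cost.

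Let $g=\nabla f(x)$, and let $d$ be a direction with $g'd=-1$. For $\delta>0$ put $p=\delta d$ and $q=\nabla f(x+p)-g$. We require of the line search that $x+p\in Q$ and, for a fixed constant $A\ge1$,

$$\delta\le A\,[f(x)-f(x+p)],\qquad \min\{1,\delta\}/A\le p'q\le A\delta.\tag{6}$$

Every strong Wolfe step with constants $0<c_1<c_2<1$ qualifies, with $A=\max\{2,1/c_1,1/(1-c_2)\}$.

To count evaluations we use a specific rule. Call $\delta$ *short* if $x+\delta d\in Q$ and $\nabla f(x+\delta d)'d\le-\frac12$. The *dyadic search* starts at $\delta=1$ and doubles or halves until it finds the largest short integer power of two.

**LEMMA 1.** *Let $f$ be self-concordant and bounded below. The dyadic search ends after at most $2+|\log_2\delta|$ evaluations, and its result $\delta$ satisfies (6) with $A=20$.*

PROOF. By continuity and convexity, the short values form a nonempty interval with left endpoint $0$. A short $\delta$ satisfies

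$$f(x)-f(x+p)\ge-\nabla f(x+p)'p\ge\delta/2,\qquad p'q\le\delta/2 .$$

The interval is therefore bounded, and the count of evaluations follows.

It remains to bound $p'q$ below. Put $s=\|p\|_x$. If $s\ge1/4$, then (3) gives $p'q\ge1/20$. If $s<1/4$, then $x+2p\in Q$. Since $2\delta$ is not short, (5) gives

$$\delta<(\nabla f(x+2p)-g)'(2p)\le8s^2 .$$

Now (3) gives $p'q\ge\frac45s^2\ge\delta/10$. ∎

## 3. A Variable Metric Algorithm for a Sequence of Objectives

Let $f_1,\dots,f_J$ be self-concordant functions on $Q$ that attain their minima. The iterations spent on $f_j$ form *stage* $j$. Set

$$\lambda=16^{1/n},\qquad\text{so that}\quad\lambda\ge1+1/n .$$

**Algorithm 1.**

Begin with $x=x_0\in Q$, a positive definite $D=D_0$, and $j=1$.

*Step 1.* Let $g=\nabla f_j(x)$ and $G=g'Dg$. If $G\le1$, go to Step 3.

*Step 2 (serious step).* Along $d=-Dg/G$ find $\delta,p,q$ satisfying (6) for $f_j$. Set

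$$\rho=8G\exp\big(2\sqrt{p'q}\big).$$

Replace $x$ by $x+p$ and go to Step 4.

*Step 3 (null step).* Keep $x$. Set $p=Dg$, $q=g$ and $\rho=2$.

*Step 4.* Replace $D$ by

$$D_+=\lambda\Big[\Big(I-\frac{pq'}{p'q}\Big)D\Big(I-\frac{qp'}{p'q}\Big)+\rho\,\frac{pp'}{p'q}\Big].\tag{7}$$

If $g=0$, take $D_+=\lambda D$ instead.

*Step 5.* If $n$ null steps have been made in stage $j$, the stage is complete: stop if $j=J$, and otherwise add one to $j$. Return to Step 1.

Each iteration costs $O(n^2)$ operations apart from the line search. A null step needs no new evaluation, and its update reduces to $D_+=\lambda(D+Dgg'D/G)$.

To identify (7) with (1), number the iterations by $i$. Put $\hat D_i=D_i/(\lambda\rho_{i-1})$, with $\rho_{-1}=1/\lambda$. The first term in the brackets of (7) equals $D-Dqq'D/q'Dq+vv'$. Hence the matrices $\hat D_i$ obey (1) with

$$\theta_i=1,\qquad\gamma_i=\lambda\,\rho_{i-1}/\rho_i .$$

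They generate the same search directions as the $D_i$. A serious step is thus an iteration of the algorithm of [15] with an explicit scale factor. A null step applies the same formula to an artificial pair $(p,q)$.

## 4. Distance and Determinant Properties of the Updating Formula

Write $B=D^{-1}$. The bracket in (7) is the BFGS update for the pair $(p,q/\rho)$, and in both kinds of step $Bp$ is a multiple of $g$. The standard formulae for the inverse and determinant therefore give, for $g\neq0$,

$$\lambda B_+=B-\frac{gg'}{G}+\frac{qq'}{\rho\,p'q},\qquad\frac{\det B_+}{\det B}=\frac{p'q}{16\,\rho\,p'Bp}.\tag{8}$$

Positive definiteness is preserved because $p'q>0$.

The criterion of [15] compares $D$ with one fixed Hessian. We use instead the quantities

$$\Phi(u)=(x-u)'B(x-u),\qquad u\in Q,$$

which involve no Hessian. A subscript $+$ denotes the value after an iteration.

**LEMMA 2.** *Let $f$ be the current objective and $\Delta=f-\min f$. For every $u\in Q$, with $a=g'(x-u)$,*

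$$\lambda\Phi_+(u)\le\Phi(u)+(1+\Delta(u))^2\quad\text{at a serious step},\tag{9}$$

$$\lambda\Phi_+(u)\le\Phi(u)-a^2/2\quad\text{at a null step}.\tag{10}$$

PROOF. At a null step with $g\ne0$, (8) gives $\lambda\Phi_+=\Phi-a^2/(2G)$, and $G\le1$. If $g=0$, (10) is immediate.

At a serious step put $e=x-u$ and $\ell=\sqrt{p'q}$. The matrix $B-gg'/G$ annihilates $p$, so

$$\lambda\Phi_+(u)=\Phi(u)-\frac{a^2}{G}+\frac{(q'(e+p))^2}{\rho\,\ell^2}.\tag{11}$$

Let $\bar H=\int_0^1H(x+tp)\,dt$. Then $q=\bar Hp$ and $p'\bar Hp=\ell^2$. By (4) and the Schwarz inequality, for $0\le t\le1$,

$$\|e\|_{x+tp}\le\|e\|_x\exp\Big(\int_0^1\|p\|_{x+sp}\,ds\Big)\le\|e\|_x\exp(\ell).$$

Therefore $|q'e|\le\ell\,(e'\bar He)^{1/2}\le\ell\exp(\ell)\|e\|_x$.

Next apply (2) with $y=u$. Since $s-\ln(1+s)\ge(s-1)/2$ and $f(u)-f(x)\le\Delta(u)$,

$$\|e\|_x\le1+2|a|+2\Delta(u).$$

Using $\ell\le\exp(\ell)$, we obtain

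$$\frac{(q'(e+p))^2}{\ell^2}\le\exp(2\ell)(\|e\|_x+1)^2\le8\exp(2\ell)\big[a^2+(1+\Delta(u))^2\big].$$

By the choice of $\rho$, the last term of (11) is at most $[a^2+(1+\Delta(u))^2]/G$. The terms in $a^2$ cancel, and $G>1$. ∎

The increase allowed by (9) depends only on the gap at $u$. It is independent of the current point and matrix.

**LEMMA 3.** *There is a constant $C$, depending only on $A$, such that at every serious step*

$$\ln\det B_+-\ln\det B\ge1+\tfrac12|\ln\delta|-C\delta .$$

*At a null step the left side is at least $-\ln32$.*

PROOF. At a null step the ratio of determinants is $1/32$, or $1/16$ if $g=0$. At a serious step $p'Bp=\delta^2/G$, so (8) and (6) give

$$\ln\frac{\det B_+}{\det B}\ge\ln\frac{\min\{1,\delta\}}{\delta^2}-\ln(128A)-2\sqrt{A\delta}.$$

Subtract the right side from $1+\frac12|\ln\delta|$ and divide by $\delta$. The resulting function is continuous on $(0,\infty)$, is negative near $0$, and tends to $0$ at infinity. Take for $C$ a positive upper bound of it. ∎

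We can now bound the cost of following a sequence of objectives.

**THEOREM 1.** *Let $f_1,\dots,f_J$ be self-concordant on $Q$, with minimizers $u_j$ and gaps $\Delta_j=f_j-f_j(u_j)$. Assume $(x_0-u_j)'D_0^{-1}(x_0-u_j)\le1$ for all $j$. Let $b_1,\dots,b_J\ge0$ satisfy $\Delta_1(x_0)\le b_1$ and, throughout $Q$,*

$$\Delta_j\le2\Delta_{j-1}+b_j,\qquad\Delta_{j-1}\le2\Delta_j+b_j\qquad(2\le j\le J).\tag{12}$$

*Put $b=\sum_jb_j$ and $\beta_j=\sum_{k\le j}4^{k-j}b_k$. Then Algorithm 1 completes all $J$ stages, and the following hold.*

*(a) The gap $E_j=\Delta_j(x)$ at the end of stage $j$ is at most $5(\sqrt n+\beta_j)$.*

*(b) The total number of iterations is*

$$O\big(nJ+b+n\ln2n+\ln\det(I+D_0\nabla^2f_1(x_0))\big),\tag{13}$$

*with a constant depending only on $A$. With the dyadic search, (13) also bounds the number of evaluations.*

PROOF. We prove (a) for every completed stage. We then prove (b) for every finite initial part of the run, which also establishes termination.

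(a) By (12) and $\Delta_j(u_j)=0$,

$$\Delta_i(u_j)\le\sum_{k=i+1}^j2^{k-i-1}b_k\qquad(i<j).$$

Exchanging the order of summation gives

$$\sum_{i<j}4^{i+1-j}\big(1+\Delta_i(u_j)\big)\le\tfrac43+2\beta_j .\tag{14}$$

Let $P$ be the value of $\Phi(u_j)$ at the start of stage $j$. We have $\sum_{k\ge1}\lambda^{-k}\le n$ and $\lambda^n=16$, and every completed stage has at least $n$ iterations. Lemma 2 therefore yields

$$P\le1+n\sum_{i<j}16^{i+1-j}\big(1+\Delta_i(u_j)\big)^2\le9n(1+\beta_j)^2.\tag{15}$$

The second inequality follows from (14), since a sum of squares of nonnegative numbers is at most the square of their sum.

During stage $j$, a serious step gives

$$\Phi_+(u_j)\le\frac{n}{n+1}\big(\Phi(u_j)+1\big)\le\max\{n,\Phi(u_j)\}.\tag{16}$$

At a null step, convexity and descent give $g'(x-u_j)\ge\Delta_j(x)\ge E_j$. Let $P_1,\dots,P_n$ be the values of $\Phi(u_j)$ just before the $n$ null steps. By (10) and (16),

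$$P_k\ge E_j^2/2,\qquad P_1\le\max\{n,P\},\qquad P_{k+1}\le\max\{n,P_k-E_j^2/2\}.$$

If $E_j^2\le2n$, then (a) holds. Otherwise every $P_k$ exceeds $n$, so each maximum is attained by its second entry. It follows that $nE_j^2/2\le P$. By (15), $E_j\le\sqrt{18}\,(1+\beta_j)$, which gives (a).

(b) The first stage begins with gap at most $b_1$. Stage $j\ge2$ begins with gap at most $2E_{j-1}+b_j$. Use (6), part (a), and $\sum_j\beta_j\le4b/3$ to obtain

$$\sum_{\text{serious steps}}\delta\le A\big(15b+10J\sqrt n\big).\tag{17}$$

We next bound $B$ above. Put $W=D_0^{-1}+\nabla^2f_1(x_0)$. Take any $w$ with $w'Ww=1/4$, and choose its sign so that $\nabla f_1(x_0)'w\le0$. By (5) and convexity, $x_0+w\in Q$ and

$$f_1(x_0+w)-f_1(x_0)\le\nabla f_1(x_0+w)'w\le1/2 .$$

Let $u$ be $x_0$ or $x_0+w$. Initially $\Phi(u)\le1$, and (12) gives $1+\Delta_j(u)\le2^J(1+b)$ for every $j$. By Lemma 2, at all times

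$$\Phi(u)\le M:=2n\,4^J(1+b)^2 .$$

The triangle inequality gives $w'Bw\le4M$. Thus $B\preceq16MW$, and

$$\ln\det(D_0B)\le n\ln(16M)+\ln\det(I+D_0\nabla^2f_1(x_0)).\tag{18}$$

Since $n\ln(1+b)\le n\ln n+b$, the right side of (18) is of the order (13).

There are at most $nJ$ null steps. Summing Lemma 3 gives

$$\sum_{\text{serious steps}}\big(1+\tfrac12|\ln\delta|\big)\le\ln\det(D_0B)+nJ\ln32+C\sum_{\text{serious steps}}\delta .$$

By (17) and (18), this is of the order (13). That bounds the iterations. A dyadic search uses at most $3(1+\frac12|\ln\delta|)$ evaluations, and only one further evaluation is needed per stage. ∎

The null steps serve only to remove a logarithm.

**COROLLARY 1.** *Omit the null steps from Algorithm 1. End each stage as soon as $G\le1$, and then multiply $D$ by $16n$. Theorem 1 remains true with $nJ$ replaced by $nJ\ln2n$.*

PROOF. In place of (15), Lemma 2 and (14) give

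$$P\le1+n\sum_{i<j}(16n)^{i-j}\big(1+\Delta_i(u_j)\big)^2\le9(1+\beta_j)^2 .$$

At the end of the stage, (16) and the Schwarz inequality give

$$E_j^2\le(g'(x-u_j))^2\le G\,\Phi(u_j)\le\max\{n,P\}.$$

This proves (a). In the proof of (b), the loss $n\ln32$ per stage becomes $n\ln(16n)$. Nothing else changes. ∎

In this variant every update is (1) with a true secant pair, the factor $16n$ being absorbed into the next $\gamma_i$.

## 5. Implications for Barrier Methods and Unconstrained Minimization

Condition (12) is easily verified along a path of objectives. Let $\varphi$ be self-concordant, and let $\psi$ be linear or convex quadratic. Suppose that $\varphi+\tau\psi$ has a minimizer $x(\tau)$ for each $\tau>0$. Denote its minimum by $\mu(\tau)$ and its gap by $\Delta_\tau$. The implicit function theorem gives

$$\mu'(\tau)=\psi(x(\tau)),\qquad\mu''(\tau)=-\nabla\psi'\,(\nabla^2\varphi+\tau\nabla^2\psi)^{-1}\nabla\psi\le0,\tag{19}$$

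where the derivatives on the right are taken at $x(\tau)$.

**LEMMA 4.** *For $0<\eta\le1/2$, the gaps $\Delta_\tau$ and $\Delta_{(1+\eta)\tau}$ satisfy both inequalities (12) with the constant*

$$b(\tau)=\eta\tau\int_{(1-\eta)\tau}^{(1+2\eta)\tau}|\mu''(s)|\,ds .$$

PROOF. Put $h=\eta\tau$, and let $\sigma$ be $\tau$ or $\tau+h$. The objective is affine in its parameter, so

$$\Delta_{\sigma+h}+\Delta_{\sigma-h}-2\Delta_\sigma=2\mu(\sigma)-\mu(\sigma+h)-\mu(\sigma-h)\le h\int_{\sigma-h}^{\sigma+h}|\mu''|\le b(\tau).$$

Both $\Delta_{\sigma\pm h}$ are nonnegative, so each is at most $2\Delta_\sigma+b(\tau)$. ∎

A self-concordant $\varphi$ is a *$\nu$-self-concordant barrier*, with $\nu\ge1$, if $\nabla\varphi'(\nabla^2\varphi)^{-1}\nabla\varphi\le\nu$ on $Q$. For $x,y\in Q$ it satisfies [12, §4.2]

$$\nabla\varphi(x)'(y-x)\le\nu,\qquad\text{and}\qquad\|y-x\|_x\le\nu+2\sqrt\nu\ \text{ if }\ \nabla\varphi(x)'(y-x)\ge0 .\tag{20}$$

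**THEOREM 2.** *Let $\varphi$ be a $\nu$-self-concordant barrier for $Q$. Suppose $Q$ contains the open ball of radius $r$ about $x_0$ and lies in the ball of radius $R$ about $x_0$. Let $|c|=1$ and $0<\varepsilon\le1$. Given $c,x_0,R,\nu,\varepsilon$, Algorithm 1 with the dyadic search and the objectives specified below finds $x\in Q$ with*

$$c'x-\inf_{y\in Q}c'y\le\varepsilon R .$$

*The numbers of iterations and of evaluations of $\nabla\varphi$ are both*

$$O\big((n+\sqrt{n\nu})L\big),\qquad L=\ln\frac{2n\nu R}{r\varepsilon}.$$

PROOF. Take $D_0=R^2I$ and $\eta=\frac12\min\{1,\sqrt{n/\nu}\}$. We follow the usual auxiliary and central paths [13].

The first objectives are $\varphi(x)-\tau\nabla\varphi(x_0)'x$. Start with $\tau=1$, and divide $\tau$ by $1+\eta$ from stage to stage until $\tau|\nabla\varphi(x_0)|\le1/(4R)$.

The remaining objectives are $\varphi(x)+\tau c'x$. Start with $\tau=1/(4R)$, and multiply $\tau$ by $1+\eta$ until

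$$\tau\ge\frac{\nu+13n/\eta}{\varepsilon R}.$$

By (20), $|\nabla\varphi(x_0)|\le\nu/r$ and $\nabla^2\varphi(x_0)\preceq(3\nu/r)^2I$. Hence $J=O(L/\eta)$, and the determinant term in (13) is $O(nL)$. All minimizers lie in $Q$, so the hypothesis on $D_0$ holds. Also, $x_0$ minimizes $f_1$.

On either path $\tau\nabla\psi=-\nabla\varphi(x(\tau))$, so (19) gives $|\mu''(\tau)|\le\nu/\tau^2$. Consequently

$$b(\tau)\le\frac{3\nu\eta^2}{(1-\eta)(1+2\eta)}\le3\nu\eta^2\le n .$$

At the change of path, the two objectives differ by a linear function whose oscillation on $Q$ is at most $1$. Their gaps therefore differ by at most $1$. Thus Theorem 1 applies with every $b_j=n$. It gives the count $O(nL/\eta)$, as claimed, and $E_J\le12n$.

Let $x$ and $\tau$ be the final point and parameter. The concavity of $\mu$ and Lemma 4 give

$$\eta\tau\,c'(x-x(\tau))\le\Delta_{(1+\eta)\tau}(x)-\Delta_\tau(x)\le E_J+n\le13n .$$

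For every $y\in Q$, (20) gives $\tau c'(x(\tau)-y)\le\nu$. Combining these bounds yields $c'(x-y)\le(\nu+13n/\eta)/\tau\le\varepsilon R$. ∎

The next two examples retain the assumptions on $x_0$, $r$ and $R$.

EXAMPLE 1. Let $Q$ be defined by $m$ linear inequalities with $s$ nonzero coefficients. The logarithmic barrier has $\nu=m$. The linear program is solved to the stated accuracy in

$$O\big((n+\sqrt{nm})(n^2+m+s)L\big)$$

operations, without solving any linear system. For $m=O(n)$ this is $O(n^3L)$.

EXAMPLE 2. Let $Q=\{x:M_0+\sum_ix_iM_i\succ0\}$, where the symmetric matrices have order $m$ and $s$ nonzero entries in all. The barrier $-\ln\det$ has $\nu=m$, and an evaluation costs $O(m^3+s)$. For $n\ge m$ the semidefinite program takes

$$O\big(n(n^2+m^3+s)L\big)$$

operations. Boundedness of $Q$ forces $n\le m^2$, so for dense data this is $O(n^2m^2L)$. In the present notation the bound of [21] is $nm^4+n^{5/4}m^{7/2}$, apart from logarithms. If $n\ge m^{3/2}$ and $s=O(n^2)$, our total is $O(n^3L)$, the cost of $O(L)$ Gaussian eliminations of order $n$.

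Theorem 1 also applies when there is no barrier parameter. For a self-concordant function, the standard bound for the damped Newton method is linear in the initial gap [12]. Dvurechensky and Nesterov [2] reduced this to a square root, up to logarithms, by following a path with Newton steps. We obtain a square root from gradients alone.

**THEOREM 3.** *Let $f$ be self-concordant with minimizer $x^*$. Suppose positive bounds $R\ge|x^*-x_0|$ and $\Gamma\ge f(x_0)-f(x^*)$ are given. For $0<\varepsilon\le1$ and $g_0=\nabla f(x_0)$ put*

$$L_0=\ln(2+R|g_0|),\qquad L_1=\ln\frac{2n+R|g_0|+R^2\|\nabla^2f(x_0)\|}{\varepsilon}.$$

*Algorithm 1, with the dyadic search and the objectives specified below, finds $x$ with $f(x)-f(x^*)\le\varepsilon$ in*

$$O\big(\sqrt{n\Gamma L_0}+nL_1\big)$$

*iterations and evaluations.*

PROOF. Take $D_0=R^2I$, $\psi=\frac12|x-x_0|^2$ and $\eta=\frac12\min\{1,\sqrt{nL_0/\Gamma}\}$.

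The first objectives are $f+\tau\psi$. Start with $\tau=|g_0|^2+R^{-2}$, and divide by $1+\eta$ until $\tau\le R^{-2}$. This takes $O(L_0/\eta)$ stages. Then keep $\tau$ fixed and use $2^if+\tau\psi$ for $i=1,\dots,k$, where

$$k=\big\lceil\log_2\big(25(n+R|g_0|)/\varepsilon\big)\big\rceil .$$

Comparison with $x^*$ shows that every minimizer $u_j$ has $\psi(u_j)\le\psi(x^*)$. Hence the hypothesis on $D_0$ holds. Strong convexity gives $\Delta_1(x_0)\le1/2$, so we take $b_1=1$.

In the first part, Lemma 4 supplies constants

$$b(\tau)\le2\eta\int_{(1-\eta)\tau}^{(1+2\eta)\tau}s|\mu''(s)|\,ds .$$

Since $(1+2\eta)/(1-\eta)\le(1+\eta)^4$, each $s$ belongs to at most five of these intervals. By (19), $s|\mu''(s)|$ is the derivative of $\mu(s)-s\mu'(s)=f(x(s))$. This function takes its values in $[f(x^*),f(x_0)]$. The constants therefore sum to at most

$$10\eta\,[f(x_0)-f(x^*)]\le\min\{10\eta\Gamma,\ 5R|g_0|\}.$$

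In the second part put $F_i=2^i(f-f(x^*))+\tau\psi$. Then $F_i\le F_{i+1}\le2F_i$ and $0\le\min F_i\le1/2$. Thus (12) holds with $b_j=1$.

The determinant term in (13) is $O(nL_1)$. The total count is therefore $O(nL_0/\eta+\eta\Gamma+nL_1)$, as claimed. Finally, $\beta_J\le\frac43+5R|g_0|$, so Theorem 1(a) gives

$$2^k[f(x)-f(x^*)]\le E_J+\tfrac12\le25(n+R|g_0|).\qquad∎$$

## 6. Necessary Number of Gradient Evaluations

Theorem 2 contains a term $n\ln(1/\varepsilon)$ that is absent from the bound of [21]. We show that for general barriers it cannot be removed, even if $\nu$ and $R/r$ are constants.

The construction is a tapering convex set whose cross sections are ellipsoids. Their shapes change with depth, and each range of depths conceals a new quadratic problem. The first step is a calculation of the type used for compatible functions in [13, Chapter 5].

**LEMMA 5.** *Let $F(t,y)$ be smooth on $(0,1)\times\mathbb R^{n-1}$. For each $t$, let it be a nonnegative quadratic function of $y$ with positive definite Hessian and minimum less than $\sqrt t$. Suppose that everywhere*

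$$|t^i\partial_t^iF|\le\tfrac1{32}(\sqrt t+F),\qquad i=1,2,3.\tag{21}$$

*Then $Q=\{(t,y):0<t<1,\ F<\sqrt t\}$ is convex, and*

$$\varphi=-100\,[\ln(\sqrt t-F)+\ln t+\ln(1-t)]$$

*is a $300$-self-concordant barrier for $Q$.*

PROOF. Fix $t$, and regard $F$ and $F^{(i)}=t^i\partial_t^iF$ as quadratic forms in homogeneous coordinates $(\xi,y)$. Put $\Pi=\sqrt t\,\xi^2+F$. By (21), the associated bilinear forms satisfy

$$|F^{(i)}(Y,V)|\le\tfrac1{32}\sqrt{\Pi(Y)\Pi(V)} .$$

Take $(t,y)\in Q$ and a direction $(ts,v)$. Put

$$Y=(1,y),\qquad V=(0,v),\qquad X=\sqrt t\,s^2,\qquad Z=F(V).$$

Then $\Pi(Y)\le2\sqrt t$ and $\Pi(V)=Z$. Let $h=\sqrt t-F$, and let primes denote derivatives in the chosen direction. Using $2\sqrt{2XZ}\le X+2Z$, we find

$$-h''=\tfrac14X+2Z+s^2F^{(2)}(Y)+4sF^{(1)}(Y,V)\ge\tfrac18(X+Z),$$

$$|h'''|=\big|\tfrac38sX-s^3F^{(3)}(Y)-6s^2F^{(2)}(Y,V)-6sF^{(1)}(V)\big|\le|s|(X+Z).$$

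Hence $h''<0$ in every nonzero direction, and $|h'''|\le-8|s|h''$.

Put $a=h'/h$, $\kappa=-h''/h$, $\tilde s=ts/(1-t)$ and $S=(a^2+\kappa+s^2+\tilde s^2)^{1/2}$. Then $\varphi''=100S^2$ and $|\varphi'|\le100\sqrt3\,S$. Also

$$|\varphi'''|\le100\big(2|a|^3+3|a|\kappa+8|s|\kappa+2|s|^3+2|\tilde s|^3\big)\le1700S^3 .$$

It follows that $|\varphi'''|\le2(\varphi'')^{3/2}$ and $(\varphi')^2\le300\,\varphi''$.

The three logarithms in $\varphi$ are nonpositive, so $\varphi$ tends to infinity at the boundary and its sublevel sets are closed. The set $Q$ is connected, since its cross sections are ellipsoids whose centers vary continuously. Consider the pairs of points of $Q$ whose joining segment lies in $Q$. They form a nonempty open subset of $Q\times Q$. This subset is also relatively closed, because $\varphi$ is convex on each such segment and is bounded there by its larger endpoint value. Thus it is all of $Q\times Q$, and $Q$ is convex. ∎

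**THEOREM 4.** *There is an absolute constant $C_1$ with the following property. Let $n\ge5$, and consider any deterministic algorithm that makes at most $N$ evaluations and then outputs a point of $Q$. There is a problem as in Theorem 2, with $\nu=300$, $r=1/4$ and $R=2$, on which its error in the objective exceeds*

$$n^{-C_1(1+N/n)} .$$

*This remains true if evaluations also return the value of $\varphi$.*

PROOF. The objective is $t$. We first describe a family of barriers and then select a member against the algorithm.

*The family.* Let $C_0$ be a large absolute constant, and put

$$\omega=n^{-C_0/4}\le\frac1{4n},\qquad\sigma=\frac{\ln(1/t)}{C_0\ln n},$$

so that $t^{1/4}=\omega^\sigma$. Let $F_0(y)=|y|^2$ and $z_0=0$. For $k\ge0$ take any quadratics

$$F_{k+1}(y)=(y-z_{k+1})'T_{k+1}(y-z_{k+1}),\qquad n^{-2}I\preceq T_{k+1}\preceq I,\qquad|z_{k+1}-z_k|=\omega^{3k+4}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,3]$ and vanishes outside $(-1,4)$. Define

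$$F(t,y)=\sum_{k\ge0}w_k(t)F_k(y),\qquad w_k=n^{-2}\big[(n^2+1)^{\chi(\sigma-3k)}-1\big].$$

Call $k$ *active* if $3k-1<\sigma<3k+4$. The weights lie in $[0,1]$, and an inactive weight vanishes with all its derivatives. The index $k=\lfloor\sigma/3\rfloor$ has weight $1$. At most one other index $l=k\pm1$ is active, and then $|z_k-z_l|^2<\sqrt t$. Consequently $F(t,z_k)<\sqrt t$, and

$$F_k\le F,\qquad F_l\le2|y-z_k|^2+2|z_k-z_l|^2\le2n^2F+2\sqrt t .$$

The first three derivatives of $\ln(w_j+n^{-2})$ with respect to $\ln t$ are $O(1/C_0)$, uniformly in $j$ and $n$. Hence, for $i=1,2,3$,

$$|t^i\partial_t^iF|\le O(1/C_0)\sum_{j\text{ active}}(w_j+n^{-2})F_j\le O(1/C_0)(\sqrt t+F).$$

For $C_0$ large enough, Lemma 5 applies. The infimum of $t$ over $Q$ is $0$.

If $(t,y)\in Q$ and $i=\lfloor\sigma/3\rfloor$, then $F_i(y)<\sqrt t$, so

$$|y-z_i|<n\omega^\sigma .\tag{22}$$

For $i=0$ we have $|y|<1$ directly, and for $i\ge1$ we have $|y|<n\omega^3+2\omega^4<1$. Moreover $F=|y|^2$ for $1/4<t<3/4$. Thus $x_0=(\frac12,0)$, $r=1/4$ and $R=2$ are admissible.

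Inequality (22) also shows that every $(t,y)\in Q$ with $\sigma\ge3k+5$ satisfies

$$|y-z_{k+1}|<n\omega^{3k+5}+2\omega^{3k+7}<\tfrac13\omega^{3k+4}.\tag{23}$$

*The selection.* Count the output as one more evaluation. Divide the evaluations into rounds $k=0,1,\dots$ of length $\lfloor(n-1)/4\rfloor\ge n/8$. At the start of round $k$, the quadratics $F_0,\dots,F_k$ are fixed. During the round we construct $F_{k+1}$ by the resisting rotation of Nemirovski and Yudin [11].

Let $T$ be the tridiagonal matrix of order $n-1$ with diagonal entries $1/2$ and adjacent entries $-1/4$. Its eigenvalues $\sin^2(\pi j/2n)$, $1\le j<n$, lie in $[n^{-2},1]$. Let $\zeta$ be the positive multiple of $(n-1,n-2,\dots,1)$ with norm $\omega^{3k+4}$. Then $T\zeta$ is a multiple of the first coordinate vector. We set

$$T_{k+1}=UTU',\qquad z_{k+1}=z_k+U\zeta,$$

where the orthogonal matrix $U$ is chosen two columns at a time.

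At the $i$th point $(t,y)$ of the round, choose columns $2i-1$ and $2i$ so that $y-z_k$ lies in the span of the first $2i-1$ columns. Since $T$ is tridiagonal, the value and gradient of $F_{k+1}$ at $y$ do not depend on the later columns. Furthermore, the last $\lceil(n-1)/2\rceil$ coordinates of $U'(y-z_k)$ vanish. These coordinates carry at least one eighth of $|\zeta|^2$, so

$$|y-z_{k+1}|>\tfrac13\omega^{3k+4}.\tag{24}$$

If $t\notin(0,1)$ or $\sigma\ge3k+5$, report that the point is outside $Q$. By (23) and (24), this is correct however the construction is completed. Otherwise no index beyond $k+1$ is active, and the answer is determined by the choices already made. At the end of the round complete $U$ arbitrarily. After the last round choose the remaining quadratics arbitrarily within the family.

The output falls in a round $k\le8N/n$ and belongs to $Q$. It therefore has $\sigma<3k+5$, which means

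$$t>n^{-C_0(5+24N/n)} .$$

Take $C_1=24C_0$. ∎

**COROLLARY 2.** *There are absolute constants $c_0,C_2>0$ such that, for $n\ge5$, $\nu\ge300$ and $\varepsilon\le n^{-C_2}$, every deterministic method for the problem of Theorem 2 needs at least $c_0\,n\ln(1/\varepsilon)/\ln n$ evaluations on some problem with $R/r=8$. If also $\nu=O(n)$, the count in Theorem 2 is optimal on this class within a factor $O(\ln n)$.*

PROOF. A $300$-self-concordant barrier is $\nu$-self-concordant for every $\nu\ge300$. Theorem 4 requires $n^{-C_1(1+N/n)}<2\varepsilon$, which gives the lower bound when $C_2$ is large. For $\nu=O(n)$ and $\varepsilon\le n^{-C_2}$, Theorem 2 gives $O(n\ln(1/\varepsilon))$. ∎

## 7. Conclusion

The scale factors of Oren and Luenberger can be chosen so that one matrix serves throughout a barrier method, for any self-concordant barrier of a bounded set. The factor $\rho$ limits the effect of each update on the distance to future minimizers. The factor $\lambda$ makes the effects of old updates fade. For $300\le\nu=O(n)$ and high accuracy, the resulting number of gradient evaluations is within a logarithm of the best possible for deterministic methods.

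The analysis assumes exact arithmetic. Its constants have not been optimized, and no claim is made about numerical performance. It remains open whether updates of the form (1) can avoid the term $\sqrt{n\nu}$ when $\nu\gg n$.
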